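# The limits of the Surprising Overshoot guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

Does the Surprising Overshoot algorithm need forecasters to update linearly? Peker (2023) shows that, with linear posterior expectations, it locates a perfectly accurate forecaster whenever the population contains one. This paper studies how far that guarantee extends, for an infinite population of Bayesian agents with conditionally independent and identically distributed signals. Under smoothness and support conditions, the algorithm is consistent only if the average prediction is affine in the true probability. With normal signals and any non-normal prior, it is exact in at most countably many states. With sufficiently many coin flips per agent, however, there are priors with nonlinear posterior expectations for which the guarantee survives. I then prove a lower bound for all estimators based on predictions and meta-predictions. Suppose an estimator keeps the guarantee in coin-flip problems whose shared sample is up to $d$ times the private sample. Over unrestricted priors and signals, its worst-case root mean squared error relative to the simple average is at least $d$. The bound is attained for $d\ge\sqrt2$. No estimator can therefore keep the full guarantee and stay within a constant factor of the simple average.

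**Keywords**— Wisdom of Crowds, Meta-predictions, Shared Information, Robust Aggregation

## 1 Introduction

Forecasters who rely on the same sources tend to make the same mistakes, and averaging does not remove them. One remedy is to ask each forecaster for a meta-prediction, her estimate of the average prediction of the others. Pivoting (Palley and Soll, 2019), knowledge-weighting (Palley and Satopää, 2023) and the Surprising Overshoot (SO) algorithm (Peker, 2023) all use this second report. They are justified in models where a prediction is a fixed weighted average of a shared and a private signal. This is a strong assumption. In continuous exponential families it essentially forces a conjugate prior (Diaconis and Ylvisaker, 1979).

The SO algorithm looks like the method best placed to do without it, because it fits no line and estimates no weight. It counts the meta-predictions that exceed the average prediction and returns the matching quantile of the predictions. Peker's Theorem 4 shows that this quantile equals the true probability whenever some agent's prediction does. I call this property *locating accurate agents*.

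This paper asks two questions about an infinite population with conditionally independent and identically distributed signals. The first is whether the algorithm works beyond the linear model. Under smoothness and support conditions, and without any monotonicity assumption on signals, consistency forces the average prediction to be affine in the truth (Theorem 1). With normal signals, exactness in uncountably many states already forces a normal prior (Theorem 2). One might then expect that locating accurate agents forces linearity in Peker's own coin-flip model. Theorem 3 shows that it does not, once the number of flips is large enough.

The second question is whether another estimator could keep the guarantee and also be safe outside the linear model. I measure safety by the worst-case ratio of an estimator's root mean squared error to that of the simple average. Suppose the guarantee is required in every linear problem where shared information has at most $d$ times the weight of private information. Theorem 4 shows that the smallest possible ratio is exactly

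$$
\rho(d)=\begin{cases}2/\sqrt{4-d^2}, & 0<d<\sqrt2,\\ d, & d\ge\sqrt2.\end{cases}\tag{1}
$$

The lower bound $d$ holds even if the guarantee is required only for coin flips with a Beta prior.

The closest earlier result is due to Rilling (2025). He shows that, within the linear model, a fixed pivot never does worse than the simple average if and only if its step lies between zero and twice the minimal step. I adopt his benchmark, but allow all estimators and all priors and signal distributions. The worst-case viewpoint comes from Arieli et al. (2018). Kong (2024) applies it to meta-predictions about a binary state, and Frongillo et al. (2025) apply it to richer queries about a sum of independent signals. Prelec et al. (2017) and Chen et al. (2026) recover one of finitely many states from other reports. Here the unknown probability may take a continuum of values and each agent reports only two numbers.

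Section 2 sets up the model. Section 3 studies the SO estimator without linearity, and Section 4 gives the bound for all estimators. Section 5 discusses the scope of the results and Section 6 concludes. Proofs are in Appendix A.

## 2 The Framework

A decision maker (DM) wants to estimate a probability $\theta\in[0,1]$, called the state. A *problem* consists of a distribution $\pi$ of $\theta$ and signal distributions $P_\theta$ on a standard Borel space. The distribution $\pi$ already incorporates all shared information, and I refer to it as the prior. Given $\theta$, agents draw independent private signals from $P_\theta$. Agents know the problem and the DM does not.

Reports are truthful, as in the equilibrium of Peker (2023, Theorem 1). The prediction of an agent with signal $t$, the average prediction in state $\theta$, and the agent's meta-prediction are

$$
x(t)=E[\theta\mid t],\qquad \bar x(\theta)=\int x\,dP_\theta,\qquad z(t)=E[\bar x(\theta)\mid t].
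$$

Let $\bar z(\theta)=\int z\,dP_\theta$. The DM observes the distribution of $(x,z)$ under $P_\theta$. An *estimator* is any measurable map from this distribution to $[0,1]$.

Let $X_\theta$ be the closed support of the predictions in state $\theta$. The overshoot rate and the SO estimator are

$$
p_z(\theta)=P_\theta\big(z>\bar x(\theta)\big),\qquad x^{SO}(\theta)=\inf\{y\in X_\theta: P_\theta(x\le y)\ge 1-p_z(\theta)\}.
$$

**Definition 1.** *An estimator is exact in state $\theta$ if it returns $\theta$. It is consistent in a problem if it is exact in $\pi$-almost every state. It locates accurate agents in a problem if it is exact in every state with $P_\theta(x=\theta)>0$.*

A problem is *linear* if signals lie in $[0,1]$, each $P_\theta$ has mean $\theta$, and

$$
x(t)=(1-\omega)s+\omega t\tag{2}
$$

for some $s$ and some $\omega\in(0,1)$. Its *sharing ratio* is $(1-\omega)/\omega$. The leading example is a *Beta coin problem*, in which $\pi=\mathrm{Beta}(ms,m(1-s))$ with real $m>0$ and $t$ is the frequency of heads in $\ell$ flips. Its sharing ratio is $m/\ell$.

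In a linear problem, $\bar x(\theta)=(1-\omega)s+\omega\theta$ and $z=(1-\omega)s+\omega x$. This gives Peker's Lemma 2 and the pivoting formula of Palley and Soll (2019):

$$
z>\bar x(\theta)\iff x>\theta,\tag{3}
$$

$$
\theta=\bar x+(\bar x-\bar z)/\omega.\tag{4}
$$

Whenever Equation 3 holds, $1-p_z(\theta)=P_\theta(x\le\theta)$, so the SO estimator locates accurate agents.

## 3 The Surprising Overshoot algorithm without linearity

### 3.1 Consistency

Call a problem *regular* if it satisfies three conditions:

1. The prior has no atoms and its support is an interval $[a,b]$.
2. The distributions $P_\theta$, $a<\theta<b$, have the same null sets.
3. The function $\bar x$ is continuous on $[a,b]$ and twice continuously differentiable on $(a,b)$, and $\bar x(a)<\bar x(b)$.

Signals may be multidimensional, and they may include the agent's level of expertise. By condition 2, the support $X$ of the predictions is the same in all interior states.

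**Theorem 1.** *In a regular problem, the SO estimator is consistent if and only if $\bar x$ is affine on $[a,b]$ and $X=[a,b]$.*

The idea is that errors in the overshoot count cannot cancel in every state. Where $\bar x$ is strictly concave and touches its concave envelope, Jensen's inequality pushes all of them in the same direction.

If $\bar x$ is affine, all reports $(x,z)$ lie on its graph. Two agents with different predictions reveal this line, and inverting it at the average prediction gives $\theta$. Among regular problems, the SO algorithm is thus consistent only where linear extrapolation already is.

Both conclusions of Theorem 1 can hold together. Suppose each agent sees a random number of coin flips, independent of $\theta$, not identically zero and with finite second moment. The problem is regular for every prior with a positive density on $[0,1]$. If the prior is Beta and the number of flips is unbounded, then $\bar x$ is affine and $X=[0,1]$.

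### 3.2 Normal signals

Theorem 1 leaves open the possibility that the estimator is exact in most states. With normal signals this does not happen. In this subsection only, the state and the estimate may be any real numbers.

**Theorem 2.** *Let $P_\theta=N(\theta,\sigma^2)$ with $\sigma>0$, and let $\pi$ be any distribution on $\mathbb R$ other than a point mass. If $\pi$ is normal, the SO estimator is exact in every state. Otherwise it is exact in at most countably many states.*

In particular, for normal signals and any atomless prior on $[0,1]$, the SO estimator misses $\theta$ with probability one.

### 3.3 Coin flips

With a fixed number $\ell$ of flips there are only $\ell+1$ possible predictions, so the relevant property is Equation 3 rather than consistency. For a prior with a positive density, $\bar x$ is a strictly increasing polynomial of degree at most $\ell$ on $[0,1]$. Equation 3 then holds in all states if and only if

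$$
E[\bar x(\theta)\mid t]=\bar x\big(E[\theta\mid t]\big)\quad\text{for every }t.\tag{5}
$$

For $\ell=2$, Jensen's inequality forces $\bar x$ to be affine. This conclusion fails for large $\ell$.

**Theorem 3.** *For every sufficiently large $\ell$, there is a prior with a positive density on $[0,1]$ such that, when each agent sees $\ell$ coin flips, $\bar x$ has degree exactly $\ell$ and Equation 3 holds for every signal and state.*

In these problems the prediction is not affine in the signal. The meta-prediction is not affine in the prediction either, because $\ell+1$ points on a polynomial of degree $\ell$ cannot be collinear. Nevertheless the SO estimator locates accurate agents. Peker's Theorem 2 and the sign statement in his Theorem 3 also hold, since both follow from Equation 3.

## 4 The price of locating accurate agents

A different estimator might agree with the SO estimator where the latter is justified and behave cautiously elsewhere. This section determines how cautious it can be.

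**Definition 2 (Price).** *The price of an estimator $\hat\theta$ is the smallest $\rho\in[0,\infty]$ such that every problem satisfies*

$$
E\big[(\hat\theta-\theta)^2\big]\le\rho^2\,E\big[(\bar x(\theta)-\theta)^2\big].
$$

*It is infinite if no finite $\rho$ works.*

**Definition 3 (Capped pivot).** *Fix $d>0$. Let $\gamma$ be the population value of $\mathrm{Var}(x)/\mathrm{Cov}(x,z)$, truncated to $[1,1+d]$, with $\gamma=1$ if the covariance is zero. The capped pivot is $\bar x+\gamma(\bar x-\bar z)$, truncated to $[0,1]$.*

This is the pivot of Palley and Soll (2019) with an estimated and bounded step.

**Theorem 4.** *Let $d>0$, and let $\rho(d)$ be as in Equation 1.*

*(a) The capped pivot has price at most $\rho(d)$. In every linear problem with sharing ratio at most $d$, it locates accurate agents, and it is exact in every state where predictions are not unanimous.*

*(b) Any estimator that locates accurate agents in every Beta coin problem with $m/\ell=d$ has price at least $d$.*

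*(c) Any estimator that locates accurate agents in every linear problem with sharing ratio at most $d$ has price at least $\rho(d)$.*

Letting $d\to\infty$ in part (b) gives the following.

**Corollary 1.** *Every estimator that locates accurate agents in all Beta coin problems, including the SO estimator, has infinite price.*

To see the idea, let $\theta$ be $0.4$, $0.5$ or $0.6$ with probabilities $0.45$, $0.1$ and $0.45$. Signals are always low in the first state, always high in the last, and evenly split in the middle one. In state $0.6$, every agent reports $x=0.59$ and $z=0.581$. Nearly the same reports arise in a Beta coin problem with $m/\ell=3$, large $\ell$, $s=0.578$ and $\theta=0.626$. An estimator that answers $0.626$ has $2.6$ times the error of the average.

An estimator could try to exploit the small difference between the two sets of reports. The next lemma removes that difference. A problem is *finite* if it has finitely many states and signals, each with positive probability.

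**Lemma 1 (Exact imitation).** *For each $c\in(0,1/2)$ there is a constant $C$ with the following property. Take a finite problem, and let $\tilde x,\tilde z$ be any functions from its signals to $[c,1-c]$. One can add finitely many states and signals so that each original signal has reports exactly $(\tilde x,\tilde z)$. The original states keep their signal distributions and relative probabilities. The new states have total probability at most $C\,E[|\tilde x-x|+|\tilde z-z|]$, computed in the original problem.*

## 5 When do the limits apply?

The lower bounds carry over to large finite samples. In the constructed problems, the reports in the critical states have exactly the distribution that they have in some state of a linear problem. An estimator that converges in probability to the truth in the linear problem therefore converges to the same value, now wrong, in the constructed one.

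Theorem 4(b) also does not rest on the rare event that a prediction equals $\theta$ exactly. Its proof works for any estimator that, in almost every state of each such Beta coin problem, errs by no more than the spacing $\omega/\ell$ between adjacent predictions.

In the critical states the crowd is close to a consensus, and a little disagreement dictates a large correction. This fits Peker's experimental finding that the SO algorithm is most useful when predictions are dispersed.

Two limitations should be noted. First, the constructed problems have signal supports that depend on the state. For estimators that are weakly continuous in the distribution of reports, mixing in a little uniform noise removes this feature. I do not claim that $\rho(d)$ is the optimal price under further restrictions, such as monotone likelihood ratios. Second, Theorem 3 is proved by a perturbation argument. It gives neither the smallest admissible $\ell$ nor a large departure from linearity.

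## 6 Conclusion

Although the SO algorithm is defined through ranks, its consistency in regular problems requires an affine average prediction. Its weaker property of locating accurate agents does extend to some nonlinear coin-flip problems. No estimator can offer that property for all amounts of shared information at a finite price. A DM who wants it up to a sharing ratio $d\ge\sqrt2$ must accept a worst-case root mean squared error of $d$ times that of the simple average, and the capped pivot achieves this.

# Appendices

## A Proofs

### A.1 Theorem 1

If $\bar x$ is affine, it is increasing by condition 3 and $z=\bar x(x)$, so Equation 3 holds. If also $X=[a,b]$, the distribution function of $x$ is strictly increasing on $[a,b]$. Hence $x^{SO}(\theta)=\theta$ in every interior state.

Now suppose the estimator is consistent. Each interior state in which it is exact belongs to $X$ and satisfies

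$$
P_\theta(x>\theta)\le p_z(\theta)\le P_\theta(x\ge\theta).\tag{6}
$$

These states are dense, so $X=[a,b]$. By conditions 1 and 2 and Bayes' rule, almost every posterior is absolutely continuous with respect to $\pi$, and so has no atoms.

Let $L$ be the affine function that agrees with $\bar x$ at $a$ and $b$, and let $\beta>0$ be its slope. Suppose $\bar x>L$ somewhere. For a small $\kappa\in(0,\beta)$, the function

$$
\bar x(y)-L(y)-\kappa(y-a)(b-y)
$$

has a positive maximum, attained at an interior point $\theta^*$. Write $T_\theta$ for the tangent line to $\bar x$ at $\theta$. Maximality gives

$$
\bar x'(\theta^*)\ge\beta-\kappa>0,\qquad \bar x''(\theta^*)\le-2\kappa,\qquad \bar x(y)\le T_{\theta^*}(y)-\kappa(y-\theta^*)^2\ \text{ on }[a,b].
$$

Choose $\delta>0$ such that $\bar x'>0$ and $\bar x''<0$ on $J=[\theta^*-\delta,\theta^*+\delta]\subset(a,b)$. There is an open interval $I\subset J$ around $\theta^*$ such that

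$$
\bar x(y)<T_\theta(y)\quad\text{for all }\theta\in I\text{ and }y\in[a,b]\setminus\{\theta\}.
$$

For $y\in J$ this is strict concavity. For $y\notin J$ it holds because the gap at $\theta^*$ is at least $\kappa\delta^2$ and $T_\theta\to T_{\theta^*}$ uniformly.

Taking posterior expectations, almost every signal satisfies $z<T_\theta(x)$ for all $\theta\in I$. This has two consequences. First, for $\theta\in I$, the inequality $z>\bar x(\theta)$ implies $x>\theta$. Second, almost every signal with $x\in I$ has $z<\bar x(x)$.

Signals with $x\in I$ have positive probability because $X=[a,b]$. By continuity and a countable union, there are rationals $r<r'$ in $I$ such that the event $\{z<\bar x(r),\ x>r'\}$ has positive probability. For every $\theta\in(r,r')$, this event lies in $\{x>\theta\}$ and is disjoint from $\{z>\bar x(\theta)\}$. Thus $p_z(\theta)<P_\theta(x>\theta)$ on an interval of positive prior probability, contradicting Equation 6.

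If $\bar x<L$ somewhere, the same construction gives an interval $I$ on which the tangents have positive slope and lie strictly below the rest of the graph. Then $x\ge\theta$ implies $z>\bar x(\theta)$ for $\theta\in I$, and some event $\{z>\bar x(r'),\ x<r\}$ with $r<r'$ in $I$ has positive probability. Hence $p_z(\theta)>P_\theta(x\ge\theta)$ on $(r,r')$, again contradicting Equation 6. Therefore $\bar x=L$. ∎

### A.2 Theorem 2

Rescale so that $\sigma=1$. A normal prior gives Equation 2, and hence Equation 3, with predictions that have full support on $\mathbb R$. The estimator is then exact in every state.

For a general prior, put $f(t)=\int e^{-(t-\theta)^2/2}\,\pi(d\theta)$. This function is entire and satisfies $|f(t)|\le e^{(\operatorname{Im}t)^2/2}$. For real $t$ we have $x(t)=t+f'(t)/f(t)$, and Jensen's inequality gives

$$
e^{(x(t)-t)^2/2}\le E\big[e^{(\theta-t)^2/2}\mid t\big]=1/f(t).
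$$

Also $f(t)\ge\pi([-R,R])\,e^{-(|t|+R)^2/2}$ for every $R$. So $x$ grows at most linearly on $\mathbb R$. Its normal convolution $\bar x$ is therefore entire and grows at most linearly on $\mathbb R$. It follows that

$$
z(t)=\frac1{f(t)}\int\bar x(\theta)\,e^{-(t-\theta)^2/2}\,\pi(d\theta)
$$

is meromorphic on $\mathbb C$. On $\mathbb R$ we have $x'=\mathrm{Var}(\theta\mid t)>0$. Hence $\bar x$ is strictly increasing, and $z'=\mathrm{Cov}(\theta,\bar x(\theta)\mid t)>0$.

Suppose the estimator is exact in uncountably many states. When $p_z\in\{0,1\}$, it returns an endpoint of the range of $x$, which accounts for at most two of these states. In each of the others there is a unique $t$ with $z(t)=\bar x(\theta)$, and the estimate is $x(t)=\theta$. Thus

$$
z(t)=\bar x(x(t))\tag{7}
$$

for uncountably many real $t$. By the identity theorem, Equation 7 holds at every complex $t$ with $f(t)\ne0$.

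Suppose $f(t_0)=0$. Then $x$ has a simple pole at $t_0$. Every sufficiently large complex $w$ therefore equals $x(t)$ for some $t$ with $|t-t_0|$ of order $1/|w|$. Since $z$ has at most a pole at $t_0$, Equation 7 bounds $|\bar x(w)|$ by a power of $|w|$. So $\bar x$ is a polynomial, and its growth on $\mathbb R$ makes it affine. By completeness of the normal location family, $x$ is then affine too. This contradicts the pole.

Hence $f$ is an entire function of order at most two with no zeros. As in Cramér (1936), Hadamard's factorization theorem shows that $f$ is the exponential of a polynomial of degree at most two. The marginal density of $t$ is proportional to $f$, so $t$ is normal. Dividing its characteristic function by that of the noise shows that $\pi$ is normal. ∎

### A.3 Theorem 3

The proof first solves a limiting form of Equation 5, for a very concentrated prior, and then perturbs the solution.

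Let $H_n$ be the monic Hermite polynomials for a standard normal variable $Z$, and let $D=d/dy$. I use the standard identities

$$
E[H_nH_k(Z)]=n!\,\mathbb 1(n=k),\qquad H_n'=nH_{n-1},\qquad H_{n+1}=yH_n-nH_{n-1},
$$

$$
H_n=e^{-D^2/2}y^n,\qquad \sum_n H_n(y)\,\eta^n/n!=e^{\eta y-\eta^2/2}.
$$

The notation $[w^k]$ extracts a coefficient. Rational functions of $y$ are expanded at infinity.

**Step 1: a family of moments.** For $u=(u_5,u_6,u_8)$, define a linear functional on polynomials of degree at most $2\ell$ by

$$
\Lambda_u(p)=E[p(Z)]+\ell!\sum_{q\in\{5,6,8\}}u_q\,\ell^{2-q}\,[y^{-q}]\frac{p}{H_\ell^2}.
$$

For $\ell\ge10$, the second term vanishes when $\deg p\le\ell+1$.

Put $c_q(i,k)=[y^{-q}]\,H_{\ell-i}H_{\ell-k}/H_\ell^2$. The ratios $R_n=yH_{n-1}/H_n$ have constant term 1 and satisfy $R_{n+1}=(1-ny^{-2}R_n)^{-1}$. By induction on $j$, the coefficient of $y^{-2j}$ in $R_n$ is $O(n^j)$, and the odd coefficients vanish. Multiplying such ratios gives, for $q\le8$,

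$$
c_q(i,k)=\begin{cases}0,& i+k>q,\\ 1,& i+k=q,\\ O(\ell^{(q-i-k)/2}),& i+k<q.\end{cases}\tag{8}
$$

Consider the Gram matrix of $\Lambda_u$ in the basis $H_{\ell-i}/\sqrt{(\ell-i)!}$, $0\le i\le\ell$. It differs from the identity only in entries with $i+k\le8$. For bounded $u$, the contribution of $u_q$ to such an entry is $O(\ell^{2-q/2})$, which tends to zero. So for bounded $u$ and large $\ell$, we have $\Lambda_u(p^2)>0$ for every nonzero $p$ of degree at most $\ell$.

**Step 2: the limiting equations.** Let $A(w)=\sum_{i=0}^{\ell-2}a_iw^i$ with $a_0=1$. Put $\psi=A(D)H_\ell$, a monic polynomial of degree $\ell$. Consider the equations

$$
\Lambda_u(\psi H_n)=\psi^{(n)}(0),\qquad n=0,\dots,\ell,\tag{9}
$$

in the $\ell+1$ unknowns $(a,u)$. I show that for large $\ell$ they have a solution with a nonsingular Jacobian and with $u$ bounded in $\ell$.

The Hermite identities give $E[\psi H_{\ell-k}(Z)]=\ell!\,[w^k]A(w)$ and $\psi^{(\ell-k)}(0)=\ell!\,[w^k]A(w)e^{-w^2/2}$. So the equation with $n=\ell-k$ reads

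$$
[w^k]\,A(w)\big(1-e^{-w^2/2}\big)+\sum_q u_q\,\ell^{2-q}\sum_i a_i\frac{\ell!}{(\ell-i)!}\,c_q(i,k)=0.
$$

By Equation 8, the second term vanishes for $k>8$. Otherwise it equals $\ell^{2-k}\big(\sum_q u_qa_{q-k}+o(1)\big)$. Here $a_i=0$ for $i<0$, and $o(1)$ is a polynomial of degree at most two in $(a_1,\dots,a_8,u)$ whose coefficients tend to zero.

The eleven equations with $k\le10$ involve only these eleven unknowns. For $k=0,1$ the first term is zero, and I divide the equation by $\ell^{2-k}$. As $\ell\to\infty$, the eleven equations converge coefficientwise to

$$
\sum_q u_qa_q=0,\qquad \sum_q u_qa_{q-1}=0,\qquad \tfrac12+\sum_q u_qa_{q-2}=0,
$$

$$
[w^k]\,A(w)\big(1-e^{-w^2/2}\big)=0\qquad(3\le k\le10).
$$

The last eight are triangular in $a_1,\dots,a_8$ with diagonal entries $1/2$. Their solution is read from

$$
\frac{w^2/2}{1-e^{-w^2/2}}=1+\frac{w^2}{4}+\frac{w^4}{48}-\frac{w^8}{11520}+\cdots.
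$$

The first three then become

$$
-u_8/11520=0,\qquad u_5/48=0,\qquad 1/2+u_6/48=0.
$$

The limit system thus has a solution with $u=(0,-24,0)$, and its Jacobian there is block triangular and nonsingular. By the implicit function theorem, the actual eleven equations have a nearby nonsingular solution for large $\ell$. Each equation with $k\ge11$ then determines $a_{k-2}$, which enters with coefficient $1/2$. This solves Equation 9 as claimed. Fix such an $\ell$ and call the solution $(a^*,u^*)$.

**Step 3: a density.** A sequence of moments of orders $0,\dots,2\ell$ with a positive definite Hankel matrix has a finitely supported representing measure on $\mathbb R$ (see Curto and Fialkow, 1991). By Step 1, this applies to all normalized moment vectors near that of $\Lambda_{u^*}$.

Take a small simplex of such vectors with $\Lambda_{u^*}$ in its interior. Approximate the measures at its vertices by positive continuous densities on a common interval $[-R,R]$. The perturbed simplex still contains $\Lambda_{u^*}$. So $\Lambda_{u^*}$ is represented by a positive continuous density on $[-R,R]$.

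Let $\mu=(\mu_3,\dots,\mu_{\ell+1})$, and set $\mu_n=0$ for other $n$. Adding a suitable polynomial of degree at most $2\ell$ to this density gives a function $\nu$ on $[-R,R]$ with

$$
\int y^n\nu(y)\,dy=\Lambda_u(y^n)+\mu_n\qquad(0\le n\le2\ell).
$$

It depends affinely on $(u,\mu)$ and is a positive density near $(u^*,0)$.

**Step 4: coin flips.** Let $y$ have density $\nu$ and put $\theta=(1+\varepsilon y)/2$, with $|\varepsilon|R<1$. Define

$$
W_\eta(y)=(1-\varepsilon^2y^2)^{\ell/2}\exp\big(\eta\,\mathrm{artanh}(\varepsilon y)/\varepsilon\big).
$$

This extends analytically to $\varepsilon=0$, where it equals $e^{\eta y}$. At $\eta_j=\varepsilon(2j-\ell)$ it equals $(1+\varepsilon y)^j(1-\varepsilon y)^{\ell-j}$, which is proportional to the likelihood of $j$ heads. Let $E_\eta$ denote expectation under the density proportional to $W_\eta\nu$, and put

$$
M(\eta)=E_\eta[y],\qquad G(\eta)=E_\eta[\psi(y)]-\psi(M(\eta)).
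$$

For a parameter $r=(r_2,\dots,r_\ell)$, consider the following equations for divided differences, in the unknowns $(a,u,\mu)$:

$$
G[\eta_0,\dots,\eta_n]=0\quad(0\le n\le\ell),\qquad M[\eta_0,\dots,\eta_n]=r_n\quad(2\le n\le\ell).\tag{10}
$$

The divided differences are smooth in all parameters. At $\varepsilon=0$ they are Taylor coefficients at $\eta=0$.

At $\varepsilon=0$, the $n$-th Taylor coefficient of $M$ is the cumulant of $\nu$ of order $n+1$, divided by $n!$. For $2\le n\le\ell$, these coefficients depend only on $\mu$, vanish at $\mu=0$, and have a nonsingular triangular Jacobian in $\mu$.

If also $\mu=0$, then $\int e^{\eta y}\nu=e^{\eta^2/2}+O(\eta^{\ell+2})$ and $M(\eta)=\eta+O(\eta^{\ell+1})$. For $n\le\ell$, the $n$-th Taylor coefficient of $G$ is therefore

$$
\big(\Lambda_u(\psi H_n)-\psi^{(n)}(0)\big)/n!.
$$

By Step 2, the point $(a^*,u^*,0)$ solves Equation 10 at $(\varepsilon,r)=(0,0)$, and the Jacobian is block triangular and nonsingular. So there is a solution that depends smoothly on small $(\varepsilon,r)$.

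Fix a small $\varepsilon>0$ and write

$$
\psi(y)=\sum_{j=0}^{\ell}\psi_j\binom{\ell}{j}\theta^j(1-\theta)^{\ell-j}.
$$

Let $B(r)$ be the vector of divided differences of $\eta_j\mapsto\psi_j$ at $\eta_0,\dots,\eta_n$, for $2\le n\le\ell$. It is smooth in $r$. By the implicit function theorem, $r=\kappa B(r)$ has a small solution for every sufficiently small $\kappa\ne0$. For this solution, Newton's interpolation formula shows that $M(\eta_j)-\kappa\psi_j$ is affine in $j$.

The prediction after $j$ heads is $x_j=(1+\varepsilon M(\eta_j))/2$. Hence $\bar x(\theta)$ is an affine function plus $\frac{\varepsilon\kappa}{2}\psi(y)$, and it has degree exactly $\ell$. Moreover,

$$
z_j-\bar x(x_j)=\tfrac{\varepsilon\kappa}{2}\,G(\eta_j)=0
$$

for every $j$, which is Equation 5. The $x_j$ increase strictly by the monotone likelihood ratio property. So $\bar x$ increases strictly on $[0,1]$, and Equation 3 follows.

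Finally, all reports depend only on the prior moments of order at most $2\ell$. Add a small positive constant to the density of $\theta$ on $[0,1]$. On the original support, subtract the polynomial of degree at most $2\ell$ that restores these moments. The resulting density is positive on $[0,1]$ and gives the same reports. ∎

### A.4 Lemma 1

Let $\eta=E[|\tilde x-x|+|\tilde z-z|]$ and $h(\theta)=\int\tilde x\,dP_\theta$. For each original signal $t$, define

$$
v_t=\sum_\theta\pi(\theta)P_\theta(t)\,\big(\theta-\tilde x(t),\ h(\theta)-\tilde z(t)\big)\in\mathbb R^2.
$$

Since $E|h-\bar x|\le E|\tilde x-x|$, we have $\sum_t\|v_t\|_1\le2\eta$.

Put $\kappa=c/8$. For each $t$ and each corner $(\alpha,\beta)\in\{0,1\}^2$, add a new signal $t'$ and two new states:

- A state $\theta_1$ within $\kappa$ of $\alpha$, with weight $g\ge0$. It sends $t$ with probability $\kappa$ and $t'$ otherwise.
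- A state $\theta_2$ within $\kappa$ of $\beta$, with weight $g/\kappa$. It always sends $t'$.

Choose all state values distinct, and omit any pair with $g=0$. The prediction at $t'$ does not depend on $g$ and lies within $2\kappa$ of $\beta$. So $h(\theta_1)=\kappa\tilde x(t)+(1-\kappa)x(t')$ lies within $3\kappa$ of $\beta$. The pair adds

$$
g\kappa\,\big(\theta_1-\tilde x(t),\ h(\theta_1)-\tilde z(t)\big)
$$

to $v_t$.

For the four corners, the vectors in parentheses lie in the four quadrants, and all their coordinates are at least $c/2$ in absolute value. Their convex hull therefore contains $[-c/2,c/2]^2$. We can thus choose the four weights to cancel $v_t$, with $\kappa\sum g\le2\|v_t\|_1/c$. The total added weight is at most $C\eta$, where $C$ depends only on $c$.

Normalize the weights. The first coordinate of each cancelled sum says that the prediction at $t$ is $\tilde x(t)$. Consequently $h$ is the average prediction in every state that sends $t$. The second coordinate then says that the meta-prediction is $\tilde z(t)$. ∎

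### A.5 Theorem 4

**Part (a).** Consider a linear problem with sharing ratio at most $d$. If predictions are not unanimous, then $\gamma=1/\omega$, and Equation 4 gives exactness. If they are unanimous and equal to $\theta$, Equation 4 gives $\bar z=\bar x=\theta$, and the estimator is again exact.

Now take any problem. Define an operator $K$ on $L^2(\pi)$ by $K\phi=E[\,E[\phi(\theta)\mid t]\mid\theta]$. It is the compression of an orthogonal projection, so it is self-adjoint and $0\le K\le I$. Put

$$
e=\theta-\bar x,\qquad f=Ke=\bar x-\bar z,\qquad g=e-f.
$$

Then $E[fg]=\langle e,K(I-K)e\rangle\ge0$. Truncation to $[0,1]$ only reduces the error. Before truncation the error is $\Delta f-g$, where $\Delta=\gamma-1\in[0,d]$ may depend on the state.

Write $r=\rho(d)^2$. It suffices to find a constant $c\ge0$ such that

$$
(\Delta f-g)^2\le r(f+g)^2-2cfg\tag{11}
$$

for all real $f,g$ and all $\Delta\in[0,d]$, and then to take expectations. By convexity we need only check $\Delta\in\{0,d\}$. Since $r\ge\max(1,d^2)$, Equation 11 is equivalent to

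$$
(r-c+\Delta)^2\le(r-\Delta^2)(r-1).
$$

If $d\ge\sqrt2$, take $c=r+d$. The two conditions are $d^2\le d^2(d^2-1)$ and $0\le0$. If $d<\sqrt2$, take $c=r+rd/2$. Since $r-1=rd^2/4$, both conditions hold with equality.

**A base problem for parts (b) and (c).** Fix $\lambda\in(0,1)$, probabilities $p_i>0$, and distinct numbers $w_i$ with $\sum p_iw_i=0$ and $1+(1-\lambda)w_i>0$. Also fix sharing ratios $d_i>0$, and put $\omega_i=1/(1+d_i)$. Let $\delta>0$ be small.

The state $1/2$ has probability $1-\lambda$ and sends the signals $+$ and $-$ with equal probability. Each *outer* state

$$
\tfrac12\pm\delta\big(1+(1-\lambda)w_i\big)
$$

has probability $\lambda p_i/2$ and always sends its sign. The reports at $+$ are

$$
x^+=\tfrac12+\delta\lambda,\qquad z^+=\tfrac12+\delta\lambda^2.
$$

Everything on the negative side, here and below, is obtained by reflection about $1/2$. The simple average is exact in state $1/2$. In an outer state of type $i$ its error has size $\delta(1-\lambda)|1+w_i|$. Define

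$$
s_i=\frac{z^+-\omega_ix^+}{1-\omega_i},\qquad \theta_i^*=x^++\frac{x^+-z^+}{\omega_i}.
$$

In a linear problem with parameters $(s_i,\omega_i)$, the signal $\theta^*_i$ gives the reports $(x^+,z^+)$. Both $s_i$ and $\theta_i^*$ tend to $1/2$ as $\delta\to0$.

In each part I construct a sequence of problems with three properties:

- The states of the base problem keep their relative probabilities, and all other states have total probability tending to zero.
- In the base states, the average prediction converges to its base value.
- In the positive outer state of type $i$, the estimate converges to $\theta^*_i$, and symmetrically on the negative side.

All errors are bounded by one, so the other states do not matter in the limit. The limiting error of the estimator in an outer state has size $\delta(1-\lambda)|\lambda(1+d_i)-1-w_i|$. Hence the price $\rho$ satisfies

$$
\rho^2\ge\frac{\sum_ip_i\big(\lambda(1+d_i)-1-w_i\big)^2}{\sum_ip_i(1+w_i)^2}.\tag{12}
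$$

**Part (b).** Use one type, with $w=0$ and sharing ratio $d$, and drop the index $i$. Consider the Beta coin problem with parameters $s$, $\ell$ and $m=d\ell$. Its predictions form a grid of spacing $\omega/\ell$ on $[(1-\omega)s,\ (1-\omega)s+\omega]$. For small $\delta$, this interval contains $\theta^*$. Choose grid points $\theta_\ell\to\theta^*$. In state $\theta_\ell$ a positive fraction of agents predict $\theta_\ell$, so the estimator must return $\theta_\ell$.

In the base problem, append to each signal an independent label $j\sim\mathrm{Binomial}(\ell,\theta_\ell)$. This does not change any report. Assign to $(+,j)$ the target reports of an agent who sees $j$ heads in the coin problem. Assign their reflections to $(-,j)$. These are the reports of the coin problem with parameter $1-s$.

All targets lie in $[c,1-c]$, where $c=(1-\omega)\min(s,1-s)$ does not depend on $\ell$. By the law of large numbers they converge in mean to the base reports. Apply Lemma 1. In the positive outer state, the distribution of reports is now exactly that of the coin problem in state $\theta_\ell$. The estimator returns $\theta_\ell$ there, and $1-\theta_\ell$ in the negative outer state.

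The three properties hold as $\ell\to\infty$, so Equation 12 gives $\rho\ge|\lambda(1+d)-1|$. Letting $\lambda\to1$ gives $\rho\ge d$.

**Part (c).** For $d\ge\sqrt2$ this follows from part (b), so let $d<\sqrt2$. Use two types, with $0<d_0<d_1=d$. For each type, drop the index, take a small $\eta>0$, and put

$$
\theta_\eta=x^++\frac{x^+-z^+}{\omega-\eta},\qquad t_1=\theta^*,\qquad t_2=\theta^*+\frac{\theta_\eta-x^+}{\omega}.
$$

Then $s<t_1<\theta_\eta<t_2$ and $\theta_\eta=(1-\eta)t_1+\eta t_2$. Under Equation 2, signal $t_1$ gives the reports $(x^+,z^+)$ and signal $t_2$ gives the prediction $\theta_\eta$. For small $\delta$, all these numbers are close to $1/2$.

There is a linear problem with parameters $(s,\omega)$ in which state $\theta_\eta$ sends $t_1$ and $t_2$ with probabilities $1-\eta$ and $\eta$. To construct it, choose $t_0\in(0,s)$ and a positive distribution $Q$ on $\{t_0,t_1,t_2\}$ with mean $s$. Give state $s$ weight $1-\omega$ and signal distribution $Q$. Give each state $t_k$ weight $\omega Q(t_k)$, and let it always send $t_k$. Then Equation 2 holds.

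Now add state $\theta_\eta$ with a small weight. Because $t_k\ne(1-\omega)s+\omega t_k$, small changes to the weights of states $t_1$ and $t_2$ restore Equation 2. After normalization this is the required linear problem. In state $\theta_\eta$, a fraction $\eta$ of agents predict $\theta_\eta$, so the estimator must return $\theta_\eta$.

Next modify the base problem so that each outer state sends a new signal of its own with probability $\eta$. As targets, assign the base reports to $\pm$. Assign to each new signal the reports at $t_2$ for the corresponding type, reflected on the negative side. The targets stay away from 0 and 1, and their mean distance from the true reports tends to zero with $\eta$.

After Lemma 1 is applied, each outer state has exactly the distribution of reports of the corresponding linear problem in state $\theta_\eta$, or its reflection. Since $\theta_\eta\to\theta^*$, Equation 12 follows.

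Finally choose

$$
p_0=\frac{2-d^2}{4-d^2},\qquad p_1=\frac{2}{4-d^2},\qquad w_0=\frac2d,\qquad w_1=d-\frac2d,
$$

so that $\sum p_iw_i=0$. Let $\lambda\to1$ and $d_0\to0$. The numerator in Equation 12 tends to $p_0w_0^2+p_1(d-w_1)^2=4/d^2$. The denominator equals $1-w_0w_1=(4-d^2)/d^2$. Hence $\rho^2\ge4/(4-d^2)$. ∎
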